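# How Many Records Can Hide Behind a Kernel Dictionary?

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated spectral clustering by similarity reconstruction broadcasts a dictionary of $d$ atoms whose kernel features approximate those of every private record. Anyone who sees the dictionary can therefore rule out all points that it fails to approximate. We ask how many possibilities remain, up to a resolution $\rho$. The answer is independent of the data dimension and forms a staircase. The largest possible number is $\exp(\Theta(d^{1/k}))$ when $\rho_{k-1}<\rho<\rho_k$, where the thresholds are explicit Poisson quantiles. This holds for every continuous, decaying radial kernel that is positive definite in all dimensions. For the Gaussian kernel, we determine the leading constant within a factor $1+O(\log k/k)$. We also give a formula that is sharp up to absolute constants as the number of atoms, the accuracy and the resolution vary together. Consequences include tight lower bounds for differentially private dictionaries and for kernel eigenvalue tails, assuming only that no small ball carries much probability.

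## 1 Introduction

Federated learning keeps raw data at the clients and exchanges intermediate variables in their place. These variables have to describe the data well, or the learning task fails. It is thus important to know how much they disclose merely by being accurate.

Qiao, Ding and Fan [2023] proposed federated spectral clustering (FedSC). The clients learn a dictionary $\boldsymbol Z\in\mathbb R^{m\times d}$ and codes $\boldsymbol C$ such that $\phi(\boldsymbol X)\simeq\phi(\boldsymbol Z)\boldsymbol C$, where $\phi$ is a kernel feature map. The dictionary is sent to every participant. The reconstruction guarantees of FedSC assume
$$\|\phi(\boldsymbol Z)\boldsymbol C-\phi(\boldsymbol X)\|_{2,\infty}\le\gamma. \tag{1}$$
Condition (1) also tells an observer something. Even if the codes are encrypted, each record must lie in a set determined by $\boldsymbol Z$. A volume argument in the span of the atoms bounds the metric entropy of this set by $O(d)$, at coarse enough resolution. To our knowledge, its true size has not been studied.

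This paper makes the following contributions.

- We show that the largest possible entropy has order $d$, then $d^{1/2}$, then $d^{1/3}$, and so on as the resolution coarsens. We locate each jump exactly.
- For the Gaussian kernel, we prove uniform estimates and show that Euclidean balls are nearly extremal, including the leading constant on high steps.
- We prove that a private dictionary needs $\Omega(h^k)$ atoms for *every* data distribution with $h$ nats of small-ball entropy. A corresponding bound holds for kernel PCA. The exponent $k$ is optimal in both.

All proofs are in the appendices.

**Notations** $B(z,s)$ is a closed Euclidean ball. $\mathcal N(A,\rho)$ is the least number of balls of radius $\rho$, with arbitrary centers, that cover $A$. Logarithms are natural. The symbols $\lesssim$ and $\asymp$ hide absolute constants. The constants in $O$, $\Omega$ and $\Theta$ may depend on quantities declared fixed, but never on $m$ or on the number of records.

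## 2 Anonymity Sets of Kernel Dictionaries

### 2.1 Anonymity Sets and Critical Radii

We consider kernels of the form
$$\mathcal K(x,y)=\mathbb E\exp(-T\|x-y\|^2/2), \tag{2}$$
where $T>0$ is a random variable. By Schoenberg [1938], these are exactly the continuous radial kernels that have unit diagonal, vanish at infinity, and are positive definite in every dimension. They include the Laplace and Matérn kernels. The Gaussian kernel of FedSC has $T=1/r^2$.

**Definition 2.1** (Anonymity set). Let $0<\gamma<1$. For a subspace $V$ of the feature space, put
$$A_\gamma(V)=\{x\in\mathbb R^m:\operatorname{dist}(\phi(x),V)\le\gamma\}.$$
We write $A_\gamma(\boldsymbol Z)$ when $V$ is spanned by $\phi(z_1),\dots,\phi(z_d)$, and define
$$H(d,\gamma,\rho)=\sup_{m}\ \sup_{\boldsymbol Z\in\mathbb R^{m\times d}}\log\mathcal N(A_\gamma(\boldsymbol Z),\rho).$$

Under (1), the dictionary alone determines a list of at most $e^H$ candidates such that every record is within $\rho$ of one of them.

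An accurate similarity matrix forces (1). The ridge codes of FedSC satisfy $(\mathcal K(\boldsymbol Z,\boldsymbol Z)+\lambda I)\boldsymbol c_i=\mathcal K(\boldsymbol Z,x_i)$. Hence $\hat{\boldsymbol K}=\boldsymbol C^\top\mathcal K(\boldsymbol Z,\boldsymbol Z)\boldsymbol C$ obeys
$$1-\hat K_{ii}=\|\phi(x_i)-\phi(\boldsymbol Z)\boldsymbol c_i\|^2+2\lambda\|\boldsymbol c_i\|^2 .$$
So an entrywise error of at most $\gamma^2$ implies (1).

**Definition 2.2** (Critical radii). Given $T$, let $N_s$ be Poisson with mean $Ts^2$. Put $p_k(s)=\mathbb P(N_s=k)$ and $\pi_k(s)=\mathbb P(N_s\ge k)$. For $k\ge0$, define $\rho_k$ by
$$\pi_{k+1}(\rho_k)=\gamma^2 .$$

For $k\ge1$, the function $\pi_k$ increases from $0$ to $1$ and satisfies
$$s\,\pi_k'(s)=2k\,p_k(s)>0. \tag{3}$$
Thus $\rho_0<\rho_1<\cdots$ are well defined. They tend to infinity.

### 2.2 The Staircase of Exponents

**Theorem 2.3** (Staircase). *Fix a kernel (2), $\gamma$ and $\rho$, and let $d\to\infty$.*

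a. *If $\rho<\rho_0$, then $H(d,\gamma,\rho)=\infty$ for all large $d$.*

b. *If $\rho_{k-1}<\rho<\rho_k$ with $k\ge1$, or $\rho=\rho_{k-1}$ with $k\ge3$, then*
$$H(d,\gamma,\rho)=\Theta(d^{1/k}).$$

c. *If $\rho=\rho_1$, then $H$ is $\Omega(\sqrt d)$ and $O(\sqrt d\log d)$.*

The upper bounds here and below hold for all subspaces of dimension at most $d$, whether or not they are spanned by atoms. The lower bounds in Theorem 2.3 hold even if the approximation must use ridge codes with a fixed $\lambda>0$.

Table 1: The first steps for the Gaussian kernel with $\gamma=0.1$. Thresholds are rounded.

| $\rho/r$ | below 0.10 | 0.10–0.39 | 0.39–0.66 | 0.66–0.91 | 0.91–1.13 |
|---|---|---|---|---|---|
| Order of $H$ | $\infty$ | $d$ | $d^{1/2}$ | $d^{1/3}$ | $d^{1/4}$ |

The thresholds arise from the Taylor expansion of $\phi(x)$ about a center $z$. The terms of degree at least $k$ have squared norm $\pi_k(\|x-z\|)$. Beyond distance $\rho_{k-1}$, the dictionary must capture a part of them. If the directions of $x-z$ are as spread out as in $D$ dimensions, this requires order $D^k$ atoms.

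An arbitrary anonymity set comes with no center or dimension. We find both by selecting a ball of maximal weighted mass. Every cap of that ball lies in a smaller ball, so maximality forces the directions to be spread out.

### 2.3 Sharper Results for the Gaussian Kernel

About $m^k/k!$ atoms suffice to represent a ball of radius just below $\rho_k$ in $\mathbb R^m$. On high steps, no other shape does appreciably better.

**Theorem 2.4** (Leading constant). *For the Gaussian kernel, fix $\gamma\le1/2$, $k\ge3$ and $\rho_{k-1}\le\rho<\rho_k$. As $d\to\infty$,*
$$1-o(1)\le\frac{H(d,\gamma,\rho)}{(k!\,d)^{1/k}\log(\rho_k/\rho)}\le C_k+o(1),$$
*where $C_k=\frac{k}{k-2}\big(400k^{3/2}(k+3)^2\big)^{1/k}=1+O(\log k/k)$.*

The next result allows all parameters to vary.

**Theorem 2.5** (Uniform estimate). *For the Gaussian kernel, let $d\ge21$, $1/d\le\gamma\le1/2$ and $\rho_{k-1}\le\rho<\rho_k$ with $k\ge3$. If $k>\log d$, then $H\asymp\log d$. Otherwise,*
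$$H\asymp\log d+k\,d^{1/k}\log\frac{\rho_k}{\rho}+\Big(1+\frac{\log(1/\gamma)}k\Big)\Big(1+\frac{k^2}{\log d}\Big)d^{1/(k+1)}. \tag{4}$$

**Corollary 2.6** (Short lists). *For the Gaussian kernel, the following hold as $d\to\infty$.*

a. *Uniformly over $1/d\le\gamma\le1/2$, the list size $e^H$ is polynomial in $d$ if and only if $\rho=\Omega(r\sqrt{\log d})$.*

b. *If $\gamma=d^{-1/2}$ and $\rho/r$ is fixed, then $H=\Theta\big((\log d/\log\log d)^2\big)$.*

The error bound in Theorem 3.1 of Qiao et al. contains the term $(\sqrt d\,\tau_C+1)\gamma$, where $\tau_C$ bounds the code norms. For constant $\tau_C$, keeping this term bounded requires $\gamma=O(d^{-1/2})$. At accuracy $d^{-1/2}$, part (b) gives a quasi-polynomial list at every fixed resolution, however large $m$ is.

## 3 Limits on Security-Enhanced FedSC

Fix a kernel (2), $\gamma$, $k\ge1$ and $\rho>\rho_{k-1}$. By Theorem 2.3 and monotonicity in $d$ and $\rho$, there is a constant $C_0$ such that
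$$\log\mathcal N(A_\gamma(V),\rho)\le C_0d^{1/k}\qquad\text{whenever }\dim V\le d,\ d\ge1. \tag{5}$$
We call a distribution $P$ *$(h,\rho)$-spread* if $P(B(z,\rho))\le e^{-h}$ for all $z$.

### 3.1 Private Dictionaries

**Theorem 3.1** (Privacy-utility trade-off). *Let a record $x_1$ have an $(h,\rho)$-spread distribution and be independent of the other records. Suppose a protocol is $(\varepsilon,\delta)$-differentially private under replacement of one record. Suppose it outputs $d$ atoms with $\mathbb P(x_1\in A_\gamma(\boldsymbol Z))\ge p>\delta$. Then*
$$\varepsilon\ge h-C_0d^{1/k}+\log(p-\delta).$$
*Conversely, fix $\rho<\rho_k$ and $p<1$. For every $h\ge1$, some $(h,\rho)$-spread distribution admits a data-independent random dictionary with $O(h^k)$ atoms and success probability at least $p$.*

For constant $p-\delta$ and large $h$, even the weak guarantee $\varepsilon=h/2$ therefore requires $\Omega(h^k)$ atoms. This applies to perturbed data, perturbed factors and every other mechanism.

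### 3.2 Arbitrary Low-Rank Features

**Theorem 3.2** (Eigenvalue tails). *Let $P$ be $(h,\rho)$-spread, and let $\Lambda_1\ge\Lambda_2\ge\cdots$ be the eigenvalues of $\mathcal K$ on $L^2(P)$. Then*
$$\sum_{i>d}\Lambda_i\ge\gamma^2\big(1-e^{C_0d^{1/k}-h}\big).$$
*Consequently, for any fixed $\rho$ and $k\ge1$, if $h\to\infty$ and $d=o(h^k)$, then*
$$\sum_{i>d}\Lambda_i\ge\pi_k(\rho)-o(1).$$
*Neither the exponent $k$ nor the level $\pi_k(\rho)$ can be increased.*

## 4 Related Work

The FedSC factorization builds on Fan and Udell [2019]. For $\lambda=0$ it is a Nyström approximation with free landmarks. Taylor features [Cotter et al., 2011] and their refinement on algebraic varieties [Altschuler and Parrilo, 2021] give low-rank approximations on prescribed sets. Our results are a converse, since they constrain every set whose features are close to a small subspace. They are a metric analogue of the classical fact that polynomials of degree at most $k$ on a $D$-dimensional variety span at least $\binom{D+k}{k}$ dimensions.

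The closest earlier phenomenon is the polynomial approximation barrier for kernel methods. Ghorbani et al. [2021] found a staircase for uniform data on a sphere. Donhauser et al. [2021] obtained a barrier for linear images of vectors with i.i.d. entries. These works concern regression, and their regression bounds do not follow from ours. Theorem 3.2 establishes the spectral side of the barrier, with sharp exponent and level, without assuming symmetry, independence or concentration of inner products.

Conditioning at an entropy cost smaller than the dimension also appears in the rank-one reweighting theorem of Barak et al. [2017], with a different statement and proof. The passage from small-ball probabilities to privacy follows Balle et al. [2022]. Other borrowed tools are credited where they are used.

## 5 Conclusion

We have determined how many distinguishable records an accurate kernel dictionary can accommodate. The answer is a dimension-free staircase, and it yields tight restrictions on private dictionaries.

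The results have some limitations. We do not settle the single radius $\rho_0$, and a logarithmic gap remains at $\rho_1$. We give no efficient algorithm for producing the list. Finally, $H$ is a maximum over dictionaries, so a dictionary trained by FedSC may reveal more.

## A An Entropy Integral for Anonymity Sets

Throughout, $d\ge2$, $\dim V\le d$ and $A=A_\gamma(V)$. Put
$$\eta_k(s)=1-\gamma^2/\pi_k(s).$$
This function is increasing in $s$ and vanishes at $\rho_{k-1}$.

For a probability measure $\nu$, let $Q(s)=\max_z\nu(B(z,s))$. The maximum exists because the mass is upper semicontinuous in $z$ and vanishes at infinity. Once a center $z$ is chosen, we write $\bar x=(x-z)/\|x-z\|$ and $\omega=\langle\bar x,\bar y\rangle$.

**Lemma A.1** (Densest ball). *Let $0<\rho<R$ and $0<\theta\le1$. Let $D:[\rho,R]\to(0,\infty)$ be nonincreasing. Suppose*
$$\log\frac{Q(R)}{Q(\rho)}>\int_\rho^R(D(s)+2)\frac{ds}s+\log\frac{D(\rho)+2}\theta. \tag{6}$$
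*Then there are $s\in[\rho,R)$, a center $z$, and a probability measure $\mu\ll\nu$ on $\{\|x-z\|>s\}$ such that, for independent $x,y\sim\mu$,*
$$\mathbb P(\omega^2\ge u)\le8e^{-D(s)u/2}+4\theta,\qquad \mathbb E\,\omega^{2k}\le\Big(\frac{16k}{D(s)}\Big)^k+4\theta \tag{7}$$
*for all $u\ge0$ and integers $k\ge1$.*

*Proof.* Set $s_0=\rho$, $b_j=D(s_j)+2$ and $s_{j+1}=s_j2^{1/b_j}$. Stop at the first $J$ with $s_J\ge R$. For $1\le j<J$,
$$\int_{s_{j-1}}^{s_j}(D+2)\frac{ds}s\ge\frac{b_j}{b_{j-1}}\log2\ge\Big(1+\log\frac{b_j}{b_{j-1}}\Big)\log2 .$$
Summing, and using $b_{J-1}\ge2$, gives $J\log2\le\int_\rho^R(D+2)\,ds/s+\log b_0$. So (6) implies $Q(s_0)<\theta2^{-J}Q(s_J)$.

Choose $j\in\{0,\dots,J\}$ maximizing $2^{-j}Q(s_j)$. Then $j\ge1$, and
$$Q(s_0)<\theta Q(s_j),\qquad Q(s_{j-i})\le2^{-i}Q(s_j)\quad(0\le i\le j).$$
Let $z$ attain $Q(s_j)$, and put $s=s_{j-1}$ and $b=b_{j-1}$. The shell $B(z,s_j)\setminus B(z,s)$ has mass at least $Q(s_j)/2$. Let $\mu$ be $\nu$ conditioned on this shell.

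Fix a unit vector $e$ and $a\in[0,1]$. A point of the shell with $\langle\bar x,e\rangle\ge a$ satisfies
$$\|x-z-ase\|^2\le s_j^2-a^2s^2\le s_j^2\exp(-a^2D(s)/b),$$
because $s^2/s_j^2=4^{-1/b}\ge1-2/b=D(s)/b$. All such points therefore lie in one ball of radius $s_j2^{-i/b}$, where $i=\lfloor a^2D(s)/(2\log2)\rfloor$.

Since $b_0\ge\dots\ge b_{j-1}$, this radius is at most $s_{j-i}$ if $i\le j$, and at most $s_0$ otherwise. Thus
$$\mu\{\langle\bar x,e\rangle\ge a\}\le2\max(2^{-i},\theta)\le4e^{-D(s)a^2/2}+2\theta .$$
Taking $e=\pm\bar y$ gives the tail bound. Integrating it against $ku^{k-1}du$ on $[0,1]$ gives $\mathbb E\omega^{2k}\le8\,k!\,(2/D(s))^k+4\theta$, which implies the moment bound. ∎

The next two lemmas share an observation. Suppose $\mathcal K=\mathcal K'+\mathcal K''$ with both summands positive semidefinite, and let $\phi'$ be a feature map of $\mathcal K'$. Then $\phi(x)\mapsto\phi'(x)$ extends to a linear contraction. Let $W$ be the image of $V$, and put $\psi=\phi'/\|\phi'\|$. Then $\dim W\le d$ and
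$$\|P_W\psi(x)\|^2\ge1-\gamma^2/\mathcal K'(x,x)\qquad(x\in A,\ \mathcal K'(x,x)>0). \tag{8}$$

Expanding (2) about $z$ gives $\mathcal K=\sum_{j\ge0}\mathcal K_j$, where
$$\mathcal K_j(x,y)=\frac{\langle x-z,y-z\rangle^j}{j!}\,\mathbb E\Big[T^je^{-T(\|x-z\|^2+\|y-z\|^2)/2}\Big].$$
Each $\mathcal K_j$ is positive semidefinite, with $\mathcal K_j(x,x)=p_j(\|x-z\|)$. By Cauchy–Schwarz,
$$|\mathcal K_j(x,y)|\le|\omega|^j\sqrt{\mathcal K_j(x,x)\mathcal K_j(y,y)}. \tag{9}$$

**Lemma A.2** (High-degree features). *Let $k\ge1$ and $s>\rho_{k-1}$, and let $\mu$ be a probability measure on $A\cap\{\|x-z\|>s\}$. Let $G$ be the kernel $\sum_{j\ge k}\mathcal K_j$, normalized to have unit diagonal. The $d$ largest eigenvalues of $G$ on $L^2(\mu)$ sum to at least $\eta_k(s)$. Consequently,*
$$\mathbb E\,\omega^{2k}\ge\eta_k(s)^2/d .$$

*Proof.* This is the trace argument of Welch [1974]. Apply (8) to $\mathcal K'=\sum_{j\ge k}\mathcal K_j$. The operator $S=\mathbb E\,\psi(x)\otimes\psi(x)$ satisfies $\operatorname{Tr}(P_WS)\ge\eta_k(s)$ and has the same nonzero eigenvalues as $G$. This proves the first claim.

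The sum of $d$ eigenvalues is at most $\sqrt d\,\|G\|_{HS}$. Finally, (9) and Cauchy–Schwarz give $|G(x,y)|\le|\omega|^k$. ∎

Choose $t_0>0$ with $\mathbb P(T\ge t_0)>\gamma^2$, and set
$$\eta_*=1-\frac{\gamma^2}{\mathbb P(T\ge t_0)},\qquad R_d=\sqrt{\frac2{t_0}\log\frac{2d}{\eta_*}} .$$
For the Gaussian kernel we take $t_0=1/r^2$, so $\eta_*=1-\gamma^2$.

**Lemma A.3** (Large scales). *$\mathcal N(A,R_d)\le2d/\eta_*$. In particular, the closed set $A$ is compact.*

*Proof.* Let $\mathcal K'$ be the part of (2) with $T\ge t_0$. Take $N$ points of $A$ at mutual distances greater than $R_d$. Their normalized Gram matrix has off-diagonal entries at most $\eta_*/(2d)$, so its norm is at most $1+N\eta_*/(2d)$. Summing (8) gives $N\eta_*\le d+N\eta_*/2$. A maximal separated set supplies the cover. ∎

**Lemma A.4** (From heavy balls to a cover). *Let $S\subset B(0,R)$ be compact and $0<\rho'<\rho\le R$. Suppose every probability measure on $S$ gives mass at least $\alpha$ to some ball of radius $\rho'$. With $q=\lceil72R^4/(\rho^2-\rho'^2)^2\rceil$,*
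$$\mathcal N(S,\rho)\lesssim(q/\alpha)\log(q/\alpha).$$

*Proof.* We combine double sampling [Haussler and Welzl, 1987] with the perceptron bound. Scale so that $R=1$. Centers may be projected into the unit ball. By compactness, it suffices to treat finite $S$.

The finite minimax theorem gives a distribution $w$ of centers with $w(B(x,\rho'))\ge\alpha$ for every $x\in S$. Draw $z_1,\dots,z_{2J}$ independently from $w$, where $\alpha J\ge8$. Suppose the first $J$ balls of radius $\rho$ miss some $x\in S$. By Chebyshev's inequality, with conditional probability at least $1/2$, at least $\alpha J/2$ of the last $J$ centers are within $\rho'$ of this $x$.

Define
$$\boldsymbol b(z)=(z,\|z\|^2,1),\qquad \boldsymbol a(x)=\big(2x,\,-1,\,\tfrac12(\rho^2+\rho'^2)-\|x\|^2\big).$$
Their squared norms are at most $3$ and $6$. Their inner product is at least $g=(\rho^2-\rho'^2)/2$ if $\|x-z\|\le\rho'$, and at most $-g$ if $\|x-z\|>\rho$.

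The perceptron makes at most $18/g^2\le q$ updates on such data [Novikoff, 1962]. So some signed sum of at most $q$ vectors $\boldsymbol b(z_i)$ is positive on the centers within $\rho'$ of $x$ and negative on those beyond $\rho$. There are at most $(4J+1)^q$ such sums.

Condition on the unordered sample. A fixed set of at least $\alpha J/2$ sample points falls entirely in the second half with probability at most $2^{-\alpha J/2}$. Hence the first $J$ balls fail to cover $S$ with probability at most $2(4J+1)^q2^{-\alpha J/2}$. This is less than one for some $J\lesssim(q/\alpha)\log(q/\alpha)$. ∎

Now define
$$M(s)=\min\big\{k\,(d/\eta_k(s)^2)^{1/k}:\ k\ge1,\ \eta_k(s)\ge1/d\big\},$$
with $\min\emptyset=\infty$. This function is nonincreasing and at least $1$. If any index qualifies, then $k=1$ does. So $M\le d^3$ wherever it is finite.

**Proposition A.5** (Entropy integral). *If $M(\rho)<\infty$ and $R>\rho$, every probability measure on $A$ satisfies*
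$$\log\frac{Q(R)}{Q(\rho)}\le42\int_\rho^RM(s)\frac{ds}s+\log(336d^6). \tag{10}$$
*If $\eta_1(\rho)\ge2/d$, then*
$$\log\mathcal N(A,\rho)\lesssim\log\frac d{\eta_*}+\int_\rho^{\max(\rho,R_d)}M(s)\frac{ds}s. \tag{11}$$

*Proof.* If (10) fails, then (6) holds with $D=40M$ and $\theta=1/(8d^3)$. Take $s$ and $\mu$ from Lemma A.1. Let $k$ attain $M(s)$, and put $\eta=\eta_k(s)\ge1/d$. Lemma A.2 gives the contradiction
$$\frac{\eta^2}d\le\mathbb E\omega^{2k}\le0.4^k\frac{\eta^2}d+\frac1{2d^3}\le0.9\frac{\eta^2}d .$$

For (11), Lemma A.3 lets us assume $\rho<R_d$. Put $\rho'=\rho e^{-1/d^3}$, so that $\rho^2-\rho'^2\ge\rho^2/d^3$. Suppose $\log(Q(R_d)/Q(\rho'))\le U$ for all probability measures on $A$. Apply Lemma A.4 with $\alpha=e^{-U}$ to each piece of the cover in Lemma A.3. This gives
$$\log\mathcal N(A,\rho)\le U+\log(1+U)+C\log\frac{dR_d}{\eta_*\rho} \tag{12}$$
with an absolute constant $C$.

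By (3), $\pi_1(\rho')\ge e^{-2/d^3}\pi_1(\rho)$. Therefore $1-\eta_1(\rho')\le e^{2/d^3}(1-2/d)\le1-1/d$, and (10) applies at $\rho'$. The interval $[\rho',\rho]$ adds at most $1$ to the integral. Since $\log(R_d/\rho)\le\int_\rho^{R_d}M\,ds/s$, inequality (12) yields (11). ∎

## B Proof for Theorem 2.3

**Upper bounds.** For large $d$, inequality (11) applies. If $s\ge\rho_{k+1}$, the index $k+1$ gives $M(s)=O(d^{1/(k+1)})$. The range $[\rho_{k+1},R_d]$ thus contributes $O(d^{1/(k+1)}\log\log d)=o(d^{1/k})$.

If $\rho>\rho_{k-1}$, then $M=O(d^{1/k})$ on $[\rho,\rho_{k+1}]$, and the bound follows.

Now let $\rho=\rho_{k-1}$ with $k\ge2$, and put $t=\log(s/\rho)$. By (3), $\eta_k(s)\ge\kappa t$ on $[\rho,\rho_{k+1}]$ for a fixed $\kappa>0$. For $t<1/(\kappa d)$, the index $k-1$ gives $M=O(d)$, so this range contributes $O(1)$. For larger $t$,
$$M(s)=O(d^{1/k}t^{-2/k}). \tag{13}$$
The integral is $O(d^{1/k})$ if $k\ge3$, and $O(\sqrt d\log d)$ if $k=2$.

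**Lower bounds.** We use a standard sampling construction; compare Bach [2017].

**Lemma B.1.** *Fix $k\ge0$, $0<s<\rho_k$ and $\lambda\ge0$, and put $g=\gamma-\sqrt{\pi_{k+1}(s)}>0$. Draw $x,z_1,\dots,z_d$ independently from the uniform law $\sigma$ on the sphere of radius $s$ in $\mathbb R^m$, where $m\ge2$. Then*
$$\mathbb P\Big(\min_{\boldsymbol c}\big\{\|\phi(x)-\phi(\boldsymbol Z)\boldsymbol c\|^2+\lambda\|\boldsymbol c\|^2\big\}>\gamma^2\Big)\le\frac{1+\lambda}{g^2d}\binom{m+k}k .$$
*Moreover, $\sigma(B(z,\rho))\le(\rho/s)^{m-1}$ for all $z$ and all $\rho<s$.*

*Proof.* Let $q(x,y)$ be the kernel of the orthogonal projection $\Pi$ of $L^2(\sigma)$ onto polynomials of degree at most $k$. By rotation invariance, $\int q(x,y)^2d\sigma(y)=\operatorname{rank}\Pi\le\binom{m+k}k$.

On the sphere we may realize $\phi(x)$ as $\bigoplus_j\sqrt{p_j(s)}\,(x/s)^{\otimes j}$. Comparison with its truncation at degree $k$ gives $\mathbb E\|\phi(x)-\Pi\phi(x)\|^2\le\pi_{k+1}(s)$. This norm is rotation invariant, so the bound holds for every $x$.

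Take $c_j=q(x,z_j)/d$. Given $x$, the vector $\phi(\boldsymbol Z)\boldsymbol c$ has mean $\Pi\phi(x)$. Its variance and $\mathbb E\|\boldsymbol c\|^2$ are each at most $\binom{m+k}k/d$. The triangle inequality and Markov's inequality give the first claim.

A ball of radius $\rho<s$ meets the sphere in a cap of angular radius at most $\arcsin a$, where $a=\rho/s$. The mass of such a cap is proportional to
$$\int_0^a\frac{u^{m-2}\,du}{\sqrt{1-u^2}}\le a^{m-1}\int_0^1\frac{u^{m-2}\,du}{\sqrt{1-u^2}} .$$
The last integral corresponds to a hemisphere. This proves the second claim. ∎

Choose $s\in(\rho,\rho_k)$. For $k\ge1$, the failure probability is at most $1/2$ for some $m=\Theta(d^{1/k})$. Some dictionary then has $\sigma(A_\gamma(\boldsymbol Z))\ge1/2$. Hence
$$H\ge(m-1)\log(s/\rho)-\log2 .$$
For $k=0$ and large $d$, every $m$ is allowed, so $H=\infty$. ∎

## C Two Lemmas for the Gaussian Kernel

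In Appendices C–E we scale so that $r=1$ and assume $\gamma\le1/2$. Write $\Gamma=\log(1/\gamma)$ and $\ell_k=\log(\rho_k/\rho_{k-1})$.

**Lemma C.1.** *If $\binom{m+k}k\le d$, then $H(d,\gamma,\rho)\ge m\log(\rho_k/\rho)$.*

*Proof.* We use the flat limit of radial basis functions [Driscoll and Fornberg, 2002]. Place atoms at $t\alpha$, for all multi-indices with $|\alpha|\le k$. Their span contains finite-difference quotients that converge to $\partial^\alpha\phi(0)$ as $t\to0$.

Since $\phi(x)=e^{-\|x\|^2/2}\bigoplus_jx^{\otimes j}/\sqrt{j!}$, these derivatives span the symmetric tensors of degree at most $k$. The squared distance of $\phi(x)$ from that space is $\pi_{k+1}(\|x\|)$. So for each $s<\rho_k$ and small enough $t$, the anonymity set contains $B(0,s)$. Its covering number is at least $(s/\rho)^m$ by volume. ∎

**Lemma C.2.** *For $k\ge1$:*

a. *$\rho_k^2\le k+1$ and $\big|\log\frac{k+1}{\rho_k^2}-\frac{2\Gamma}{k+1}\big|\le1$.*

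b. *$\eta_k(\rho_{k-1}e^{\tau\ell_k})\ge\tau/(k+3)$ for $0\le\tau\le1$.*

c. *$k\ell_k\asymp1+\Gamma/k$.*

*Proof.* (a) Put $j=k+1$ and $v=\rho_k^2$. A Poisson variable with integer mean $j$ is at least $j$ with probability at least $1/2$, so $v\le j$. The second claim follows from
$$\Big(\frac v{ej}\Big)^j\le e^{-v}\frac{v^j}{j!}\le\gamma^2\le\frac{v^j}{j!}\le\Big(\frac{ev}j\Big)^j .$$

(b) Let $\chi=p_k/\pi_k$. Then
$$\frac1{\chi(s)}=\sum_{i\ge0}\prod_{l=1}^i\frac{s^2}{k+l},$$
so $\chi$ is decreasing. By (3), $\log\pi_k$ is concave in $\log s$. Hence so is $\eta_k$.

At $s=\rho_k$, every factor above is at most $1$, and those with $l\ge k+2$ are at most $1/2$. Thus $\eta_k(\rho_k)=\chi(\rho_k)\ge1/(k+3)$. Concavity and $\eta_k(\rho_{k-1})=0$ give (b).

(c) Put
$$y=-\log(1-\chi(\rho_k))=\int_{\rho_{k-1}}^{\rho_k}2k\chi(s)\frac{ds}s .$$
Then $y\le2k\ell_k\le y/(1-e^{-y})\le1+y$. Comparing consecutive Poisson probabilities gives $v/(2j)\le1-\chi(\rho_k)\le v/j$. By (a), $2k\ell_k$ is within an absolute constant of $2\Gamma/(k+1)$.

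It remains to show $k\ell_k\gtrsim1$. The function $s^2p_k(s)$ increases on $[0,\rho_k]$, so
$$p_k(\rho_k)=\pi_k(\rho_k)-\pi_k(\rho_{k-1})=\int_{\rho_{k-1}}^{\rho_k}2kp_k(s)\frac{ds}s\le k\,p_k(\rho_k)\,(e^{2\ell_k}-1).$$
Hence $2\ell_k\ge\log(1+1/k)$. ∎

For $k\ge3$ and $0\le\tau_0\le1$, monotonicity of the integrand also gives
$$\int_{\tau_0}^1\tau^{-2/k}d\tau\le\frac k{k-2}(1-\tau_0). \tag{14}$$

## D Proof for Theorem 2.4

The lower bound is Lemma C.1 with $m=\lfloor(k!\,d)^{1/k}\rfloor-k$.

For the upper bound, fix $\rho''\in(\rho,\rho_k)$. On $[\rho'',\rho_k]$, set
$$D(s)=\Big(\frac{400k^{3/2}k!\,d}{\eta_k(s)^2}\Big)^{1/k},\qquad\theta=\frac1{8d^3}.$$
We claim that for large $d$, no probability measure on any $A$ satisfies (6) on this interval. Otherwise, take $s,z,\mu$ from Lemma A.1 and write $D=D(s)=\Theta(d^{1/k})$. All error terms below are uniform in these choices.

**Removing lower-degree terms.** For the Gaussian kernel, the kernel of Lemma A.2 has the form
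$$G=a(x)a(y)\omega^k+G_1,\qquad 0\le a\le1,\quad|G_1|\le|\omega|^{k+1}.$$
Let $\mathrm{He}_k$ be the monic Hermite polynomial for the standard normal law, and put $\xi=\sqrt D\,\omega$. Define
$$G'=a(x)a(y)D^{-k/2}\mathrm{He}_k(\xi)+G_1 .$$
The difference $G'-G$ is a combination of the kernels $a(x)a(y)\omega^{k-2i}$, $1\le i\le k/2$, with coefficients $O(D^{-i})$. Each of these kernels is positive semidefinite with trace at most one. So $G'-G$ has trace norm $O(1/D)$.

By (7), $\sqrt d\,\|G_1\|_{HS}=o(1)$. The sum of the $d$ largest singular values is a norm, so Lemma A.2 gives
$$\eta_k(s)\le\sqrt{dD^{-k}\,\mathbb E\,\mathrm{He}_k(\xi)^2}+o(1). \tag{15}$$

**Bounding the Hermite moment.** Mehler's formula states that, for $0\le w<1$,
$$\sum_{j\ge0}\mathrm{He}_j(t)^2\frac{w^j}{j!}=(1-w^2)^{-1/2}e^{t^2w/(1+w)} .$$
Taking $w=k/(k+1)$ gives $\mathrm{He}_k(t)^2\le e\sqrt{k+1}\,k!\,e^{\beta t^2}$, where $\beta=k/(2k+1)$.

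Let $u_0=2\log(1/\theta)$. By (7), $\mathbb P(\xi^2\ge u)\le12e^{-u/2}$ for $u\le u_0$. Hence
$$\mathbb E\big[e^{\beta\xi^2};\,\xi^2\le u_0\big]\le1+\frac{12\beta}{1/2-\beta}=1+24k .$$
Since $\xi^2\le D$, the event $\xi^2>u_0$ contributes $O(\theta D^k)=o(1)$ to $\mathbb E\,\mathrm{He}_k(\xi)^2$. Therefore
$$\mathbb E\,\mathrm{He}_k(\xi)^2\le100k^{3/2}k!+o(1).$$
Now (15) reads $\eta_k(s)\le\eta_k(s)/2+o(1)$. This contradicts $\eta_k(s)\ge\eta_k(\rho'')>0$ and proves the claim.

**Derivation of the main result.** The claim, Lemma C.2(b) and (14) give
$$\log\frac{Q(\rho_k)}{Q(\rho'')}\le C_k(k!\,d)^{1/k}\log\frac{\rho_k}\rho+O(\log d).$$
Inequality (10) and the estimates in Appendix B, including (13), give
$$\log\frac{Q(R_d)}{Q(\rho_k)}=O(d^{1/(k+1)}),\qquad \log\frac{Q(\rho'')}{Q(\rho e^{-1/d^3})}\le\zeta\,d^{1/k}+O(\log d).$$
Here $\zeta$ is independent of $d$ and tends to $0$ as $\rho''\downarrow\rho$. Use the sum of these three bounds as $U$ in (12). Let $d\to\infty$, and then $\rho''\downarrow\rho$. ∎

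## E Proof for Theorem 2.5 and Corollary 2.6

Put $L=\log d$ and $k_*=\lfloor L\rfloor\ge3$. Note that $\Gamma\le L$.

**Upper bound.** We have $\eta_1(\rho)\ge1/4$ by Lemma C.2(b), so (11) applies. For $3\le j\le k_*$ and $s=\rho_{j-1}e^{\tau\ell_j}$ with $0<\tau\le1$, we claim that
$$M(s)\lesssim j\,d^{1/j}\tau^{-2/j}.$$
If $\tau\ge(j+3)/d$, use the index $j$ and Lemma C.2(b). Otherwise use the index $j-1$, for which $\eta_{j-1}(s)\ge1/(j+2)\ge1/d$. It gives
$$M(s)\lesssim jd^{1/(j-1)}\le jd^{3/j}\lesssim jd^{1/j}\tau^{-2/j}.$$

For $s\ge\rho_{k_*}$, the index $k_*$ gives $M(s)\lesssim L$. Lemma C.2(a) gives $R_d\lesssim\sqrt L\lesssim\rho_{k_*}$. So this range contributes $\lesssim L$, which settles the case $k>L$.

For $k\le L$, inequality (14) and Lemma C.2(c) yield
$$H\lesssim L+kd^{1/k}\log\frac{\rho_k}\rho+\Big(1+\frac\Gamma k\Big)\sum_{j=k+1}^{k_*}e^{L/j}.$$
If the sum is nonempty, put $u=L/(k+1)\ge1$. The sum is at most
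$$e^u+L\int_1^ue^ww^{-2}dw\lesssim e^u(1+k^2/L).$$
This proves the upper bound in (4).

**Lower bound.** Atoms at mutual distances greater than $2\rho$ show that $H\ge L$. If $L/8<k\le L$, the right side of (4) is $\lesssim L$. So assume $k\le L/8$.

For $k\le j\le2k+1$, take $m=\lfloor j(d^{1/j}/e-1)\rfloor\gtrsim jd^{1/j}$. Then $\binom{m+j}j\le(e(m+j)/j)^j\le d$. Lemma C.1 gives
$$H\gtrsim jd^{1/j}\log(\rho_j/\rho).$$
The choice $j=k$ gives the second term of (4).

For $j=k+1+\lfloor k^2/L\rfloor$, we have $L/j\ge L/(k+1)-1$. Lemma C.2(c) gives $j\log(\rho_j/\rho_k)\gtrsim(j-k)(1+\Gamma/k)$. This yields the third term and proves Theorem 2.5. ∎

**Corollary 2.6(a).** If $\rho^2=\Omega(L)$, then $k+1\ge\rho_k^2=\Omega(L)$, and Theorem 2.5 gives $H=O(L)$.

Conversely, suppose $H=O(L)$, and apply Theorem 2.5 at the radius $\max(\rho,\rho_2)$. If $k\le L$, the third term of (4) is $\gtrsim Le^u/u^2$ with $u=L/(k+1)$. So $k=\Omega(L)$ in every case. For large $d$ this forces $\rho>\rho_2$, and Lemma C.2(a) gives $\rho^2\ge\rho_{k-1}^2=\Omega(L)$.

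**Corollary 2.6(b).** Here $2\Gamma=L$, so $\rho_j^2\asymp(j+1)d^{-1/(j+1)}$. The inequalities $\rho_{k-1}\le\rho<\rho_k$ imply $k\sim L/\log L$. They also imply that $d^{1/k}$ and $d^{1/(k+1)}$, whose ratio tends to one, are both $\Theta(k)$. The third term of (4) is therefore $\Theta(k^2)$, and the other two are $O(L)$. ∎

## F Proof for Theorems 3.1 and 3.2

If $P$ is $(h,\rho)$-spread and $\dim V\le d$, then (5) gives
$$P(A_\gamma(V))\le e^{C_0d^{1/k}-h}. \tag{16}$$

**Theorem 3.1.** Let $\boldsymbol Z'$ be the output when $x_1$ is replaced by an independent copy. Then $\boldsymbol Z'$ is independent of $x_1$. Apply differential privacy conditionally on both datasets, and then use (16):
$$p\le e^\varepsilon\,\mathbb P(x_1\in A_\gamma(\boldsymbol Z'))+\delta\le e^{\varepsilon+C_0d^{1/k}-h}+\delta .$$
For the converse, fix $s\in(\rho,\rho_k)$ and apply Lemma B.1 with $m=1+\lceil h/\log(s/\rho)\rceil$. ∎

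**Theorem 3.2.** Let $V$ be a top $d$-dimensional eigenspace of $\mathbb E\,\phi(x)\otimes\phi(x)$. Then
$$\sum_{i>d}\Lambda_i=\mathbb E\operatorname{dist}(\phi(x),V)^2\ge\gamma^2\big(1-P(A_\gamma(V))\big),$$
and (16) gives the first claim. It applies to every $\gamma$ with $\gamma^2<\pi_k(\rho)$. Letting $\gamma^2\uparrow\pi_k(\rho)$ after taking the limit gives the second.

For sharpness, take the uniform law on a sphere of radius $s>\rho$ in dimension $m=1+\lceil h/\log(s/\rho)\rceil$. It is $(h,\rho)$-spread by Lemma B.1. Truncating its features at degree $k-1$ leaves error $\pi_k(s)$ with $O(h^{k-1})$ dimensions. Truncating at degree $k$ leaves error $\pi_{k+1}(s)$ with $O(h^k)$ dimensions.

As $s\downarrow\rho$, the first error tends to $\pi_k(\rho)$, so the level is optimal. The second tends to $\pi_{k+1}(\rho)<\pi_k(\rho)$, so the exponent is optimal. ∎
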